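# A short proof that boundary constrained kernels are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a two-paragraph proof of the universality theorem of Dalton, Lazarus, Gao and Husmeier (2024). The theorem says that a universal kernel, multiplied in each argument by an approximate distance function $\phi$, can uniformly approximate every continuous function $u$ that vanishes on the boundary. The obstacle is that $u/\phi$ may be unbounded. We divide by $\max\{\phi,\varepsilon-|u|\}$ instead, and approximate the quotient by a kernel expansion centred at interior points. The hypotheses are unchanged, and no extension theorem, gluing argument, feature map or measure theory is needed.

**Keywords:** Gaussian processes, universal kernels, Dirichlet boundary conditions, approximate distance functions

## 1. Introduction

In physics-informed machine learning, the values of an unknown field on the boundary of its domain are often known before any data are collected. A Gaussian process prior can reproduce them exactly. The known values go into the mean, and the random part is multiplied by a function $\phi$ that is zero on the boundary and positive inside.

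It is then important to know that this multiplication excludes nothing beyond what the boundary condition excludes. The main theorem of Dalton et al. (2024, Theorem 13) confirms this in the sense of uniform approximation. Our objective is to prove that theorem, in full, directly from the definitions.

### 1.1 Related Work

Trial functions of the form $\phi v$ go back to Kantorovich and Krylov (1958), and their completeness is studied by Rvachev et al. (2000). Graepel (2003) used them for Gaussian processes. The universality proof of Dalton et al. (2024, Appendix C.3) replaces $u/\phi$ by a continuous function, approximates that function, and multiplies back by $\phi$. We keep this outline. They carry it out with five lemmas, the Tietze extension theorem, the pasting lemma, a feature map representation and a three-case error estimate.

A second body of work concerns universal kernels in general. Sriperumbudur et al. (2011) characterise them by duality with signed measures. Kernels rescaled by non-vanishing weights are treated by Brown et al. (2022, Section 2.2) and Barp et al. (2024). The effect of a rescaling on the associated Hilbert space is classical (Paulsen and Raghupathi, 2016, Chapter 5).

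Parallel results exist for neural networks. Florencio and Guerrero (2025) assume that the quotient is smooth up to the boundary. Hintermüller and Ning (2026, Lemma 2.5) obtain density in Sobolev spaces by dividing compactly supported functions by the weight. Closest to our setting, Georgiou et al. (2026, Lemma 4.2) treat uniform approximation by networks multiplied by a vanishing factor, again through a continuous auxiliary function. We have not compared that function with ours, and claim no priority for the network statement in Section 3.2.

Our denominator adapts an old device from rings of continuous functions: two non-negative functions with no common zero have a sum, and a maximum, by which one may divide (Gillman and Jerison, 1960, Chapter 1).

### 1.2 Contributions

Our contribution is the proof, which rests on two choices. Firstly, the denominator depends on the target $u$ as well as on $\phi$. The error bound then holds point by point, with no need to compare how $u$ and $\phi$ decay near the boundary. Secondly, the kernel centres are kept in the interior, so the approximant is visibly a finite expansion in the constrained kernel. The first choice makes Lemmas 26, 27, 29 and 30 of Dalton et al. (2024) unnecessary, and the second does the same for their Lemma 28.

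Section 2 fixes the setting, Section 3 states the results and compares the available arguments, and Section 4 concludes. Appendix A lists the background facts used, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Definitions and Notation

Throughout, $\Omega\subset\mathbb R^D$ is non-empty, open and bounded, so that $\bar\Omega=\Omega\cup\partial\Omega$ is compact. The space $\mathcal C(\bar\Omega)$ of continuous real functions carries the supremum norm $\|\cdot\|_\infty$. A kernel is a real symmetric positive semi-definite function $k$ on $\bar\Omega\times\bar\Omega$. We write $\mathcal H_k$ for its reproducing kernel Hilbert space (see Appendix A).

**Definition 1 (Universal Kernel)** *A kernel $k$ is universal if it is continuous and $\mathcal H_k$ is dense in $\mathcal C(\bar\Omega)$.*

### 2.2 Approximate Distance Functions

**Definition 2 (Approximate Distance Function)** *An approximate distance function (ADF) is a function $\phi:\bar\Omega\to\mathbb R$ with $\phi>0$ on $\Omega$ and $\phi=0$ on $\partial\Omega$.*

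A kernel $k$ and an ADF $\phi$ determine the boundary constrained kernel

$$\tilde k(\boldsymbol x,\boldsymbol x')=\phi(\boldsymbol x)\,\phi(\boldsymbol x')\,k(\boldsymbol x,\boldsymbol x'). \tag{1}$$

## 3. Theoretical Results

### 3.1 Universality of the Boundary Constrained Kernel

The functions to be approximated form the space

$$\mathcal H_{bc}=\{u\in\mathcal C(\bar\Omega): u=0\text{ on }\partial\Omega\}.$$

The following is Theorem 13 of Dalton et al. (2024), with the form of the approximant made explicit. Our proof is in Appendix B.1.

**Theorem 3 (Universal Boundary Constrained Kernel)** *Let $k$ be a universal kernel, let $\phi$ be a continuous ADF, and define $\tilde k$ by Eq. (1). Then $\mathcal H_{\tilde k}\subset\mathcal H_{bc}$, and each $u\in\mathcal H_{bc}$ and $\varepsilon>0$ admit a function $\tilde u\in\mathcal H_{\tilde k}$ with $\|u-\tilde u\|_\infty\le\varepsilon$. One may take $\tilde u$ to be a finite linear combination of functions $\tilde k(\cdot,\boldsymbol y)$ with $\boldsymbol y\in\Omega$.*

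The proof divides $u$ by

$$w=\max\{\phi,\ \varepsilon-|u|\}. \tag{2}$$

This function never vanishes, and it differs from $\phi$ only where $|u|$ is already below the tolerance.

**Example 1** *Take $\bar\Omega=[0,1]$, $\phi(x)=x(1-x)$ and $u=\sqrt\phi$. The quotient $u/\phi=1/u$ blows up at both endpoints. The quotient $u/w$ agrees with it where $u^2+u\ge\varepsilon$. Elsewhere it equals $u/(\varepsilon-u)$, which returns continuously to zero at the endpoints.*

### 3.2 Connection to Neural Networks

Eq. (2) does not involve the kernel, so it applies to any dense class of trial functions. It also handles inhomogeneous boundary values, as in the next result, proved in Appendix B.2.

**Proposition 4 (Best Approximation Error)** *Let $\mathcal V$ be a dense subset of $\mathcal C(\bar\Omega)$ and let $\phi$ be a continuous ADF. For all $u,b\in\mathcal C(\bar\Omega)$,*

$$\inf_{v\in\mathcal V}\|u-(b+\phi v)\|_\infty=\max_{\partial\Omega}|u-b|.$$

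Taking $\mathcal V$ to be a dense class of networks gives the universality noted in Remark 14 of Dalton et al. (2024). See also Georgiou et al. (2026, Lemma 4.2).

### 3.3 Discussion

The only proof of Theorem 3 that we know in print is the original one. Shorter proofs can be assembled from standard techniques, however, so Table 1 compares these as well.

| Approach | What it needs to handle the zeros of $\phi$ |
|---|---|
| Dalton et al. (2024) | Comparison of $u$ and $\phi$ with the exact distance function, Tietze extension, pasting, three cases |
| Annihilating measures | The Hahn–Banach and Riesz–Markov theorems |
| Closure of the ideal $\phi\,\mathcal C(\bar\Omega)$ | The Stone–Weierstrass theorem, or the classification of closed ideals |
| Cut off, then divide | Approximation of $u$ by compactly supported functions, then continuity of the quotient extended by zero |
| Divide by $\phi+\delta$ | A limit $\delta\to0$, made uniform by Dini's theorem or a compactness argument |
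| Divide by $w$ (this paper) | The observations that $w>0$, and that $w=\phi$ wherever $\lvert u\rvert\ge\varepsilon$ |

Table 1: Ingredients of different proofs of Theorem 3.

Each of the first five approaches needs a general theorem or a separate topological argument at this stage. The last needs only inequalities between real numbers at a single point.

Every approach must also pass from $k$ to $\tilde k$. This is usually done through the inclusion $\phi\,\mathcal H_k\subset\mathcal H_{\tilde k}$, which requires its own proof. We avoid it: one orthogonality argument allows interior centres, after which it suffices to rescale finitely many coefficients.

## 4. Conclusions

The universality of the boundary constrained kernel follows from the reproducing property and one pointwise inequality. The argument assumes no regularity of $\partial\Omega$, no connectedness of $\Omega$, and no rate of decay for $\phi$ or $u$. Like the original theorem, it concerns Dirichlet conditions and the supremum norm. Neumann and Robin conditions involve derivatives, which Eq. (2) does not control.

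## Appendix A. Background Material

The reproducing kernel Hilbert space $\mathcal H_k$ of a kernel $k$ (Aronszajn, 1950) is the Hilbert space of real functions on $\bar\Omega$ that contains every $k(\cdot,\boldsymbol x)$ and satisfies

$$f(\boldsymbol x)=\langle f,k(\cdot,\boldsymbol x)\rangle_{\mathcal H_k},\qquad f\in\mathcal H_k,\ \boldsymbol x\in\bar\Omega. \tag{3}$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}|f(\boldsymbol x)|^2&\le\|f\|_{\mathcal H_k}^2\,k(\boldsymbol x,\boldsymbol x),\\ |f(\boldsymbol x)-f(\boldsymbol x')|^2&\le\|f\|_{\mathcal H_k}^2\big(k(\boldsymbol x,\boldsymbol x)-2k(\boldsymbol x,\boldsymbol x')+k(\boldsymbol x',\boldsymbol x')\big).\end{aligned} \tag{4}$$

Hence, if $k$ is continuous (and so bounded), convergence in $\mathcal H_k$ implies uniform convergence, and every member of $\mathcal H_k$ is continuous. We also use the fact that a linear subspace of a Hilbert space is dense if only the zero vector is orthogonal to it.

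## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Theorem 3

**Proof** Let $\mathcal V=\operatorname{span}\{k(\cdot,\boldsymbol y):\boldsymbol y\in\Omega\}$. Any $f\in\mathcal H_k$ orthogonal to $\mathcal V$ vanishes on $\Omega$ by Eq. (3), and hence on $\bar\Omega$ by continuity. So $\mathcal V$ is dense in $\mathcal H_k$. By Eq. (4) and universality, it is therefore dense in $\mathcal C(\bar\Omega)$.

Fix $u\in\mathcal H_{bc}$ and $\varepsilon>0$. The continuous function $w=\max\{\phi,\varepsilon-|u|\}$ is positive, since $w\ge\phi>0$ on $\Omega$ and $w=\varepsilon$ on $\partial\Omega$. Thus $u/w\in\mathcal C(\bar\Omega)$, and we can choose $v=\sum_{i=1}^N c_i\,k(\cdot,\boldsymbol y_i)$, with all $\boldsymbol y_i\in\Omega$, such that $\|u/w-v\|_\infty\le\varepsilon/\|\phi\|_\infty$. Then

$$\phi v=\sum_{i=1}^N\frac{c_i}{\phi(\boldsymbol y_i)}\,\tilde k(\cdot,\boldsymbol y_i)\in\mathcal H_{\tilde k},$$

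and at every point of $\bar\Omega$,

$$|u-\phi v|\le|u|\Big(1-\frac{\phi}{w}\Big)+\phi\,\Big|\frac uw-v\Big|. \tag{5}$$

The second term is at most $\varepsilon$ by the choice of $v$. So is the first, because $1-\phi/w$ lies in $[0,1]$ and is zero wherever $|u|\ge\varepsilon$. Hence $\|u-\phi v\|_\infty\le2\varepsilon$, which suffices as $\varepsilon$ was arbitrary. Finally, $\mathcal H_{\tilde k}\subset\mathcal H_{bc}$ by Eqs. (3) and (4) applied to $\tilde k$, since $\tilde k$ is continuous and $\tilde k(\cdot,\boldsymbol x)=0$ for $\boldsymbol x\in\partial\Omega$. ∎

### B.2 Proof of Proposition 4

**Proof** Replacing $u$ by $u-b$, we may assume $b=0$. Put $M=\max_{\partial\Omega}|u|$. The infimum is at least $M$, because $\phi v=0$ on $\partial\Omega$.

For any $\varepsilon>M$, the function $w$ in Eq. (2) is continuous and positive, since $w\ge\phi>0$ on $\Omega$ and $w\ge\varepsilon-M$ on $\partial\Omega$. Eq. (5) and the bound on its first term hold as before, so

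$$\|u-\phi v\|_\infty\le\varepsilon+\|\phi\|_\infty\,\|u/w-v\|_\infty\qquad\text{for all }v\in\mathcal V.$$

By the density of $\mathcal V$, the infimum is at most $\varepsilon$. Letting $\varepsilon$ decrease to $M$ completes the proof. ∎
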